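\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand\ba{\mathbf a}
\newcommand\bb{\mathbf b}
\newcommand\bd{\mathbf d}
\newcommand\bm{\mathbf m}
\newcommand\bx{\mathbf x}
\newcommand\bz{\mathbf z}
\newcommand\bD{\mathbf D}
\newcommand\bU{\mathbf U}
\newcommand\bV{\mathbf V}
\newcommand\bX{\mathbf X}
\newcommand\bY{\mathbf Y}
\newcommand\bZ{\mathbf Z}
\newcommand\bmu{\boldsymbol\mu}
\newcommand\bSi{\boldsymbol\Sigma}
\newcommand\bxi{\boldsymbol\xi}
\newcommand\bet{\boldsymbol\eta}
\newcommand\itB{\mathcal B}
\newcommand\itE{\mathcal E}
\newcommand\itI{\mathcal I}
\newcommand\itS{\mathcal S}
\newcommand\itW{\mathcal W}
\newcommand\real{\mathbb R}
\newcommand\esp{\mathbb E}
\newcommand\prob{\mathbb P}
\newcommand\trasp{^{\mathrm T}}
\newcommand\op{o_{\prob}(1)}
\newcommand\Op{O_{\prob}(1)}
\newcommand\convprob{\stackrel{p}{\longrightarrow}}
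\newcommand\convdist{\stackrel{D}{\longrightarrow}}
\newcommand\noi{\medskip\noindent}

\begin{document}

\title{A short proof of the limit theorem for a robust test\\ of elliptical symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Bianco, Boente and Rodrigues on the null distribution of the empirical sine process with estimated location and scatter. As in the original result, only a logarithmic tail condition is imposed on the data and the scatter estimator may converge at any rate. The proof writes a trigonometric sum as an exact local average of another one and applies Jensen's inequality. It uses no brackets, covering numbers or chaining, either directly or through a quoted theorem. The same argument gives the limit under local alternatives, with weaker assumptions than the original ones.

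\noi\textbf{Key Words:} Elliptical symmetry, Empirical characteristic function, Random trigonometric sums, Robust estimation

\noi\textbf{AMS Subject Classification:} MSC 62H15; 60F17; 62F35
\end{abstract}

\section{Introduction}

Elliptical distributions keep the geometry of the multivariate normal law while leaving the tails free. They are therefore the usual model for robust multivariate procedures, and a test of this model should remain valid when the observations have no moments.

Zhu and Neuhaus (2003) based a test on the imaginary part of the empirical characteristic function. They standardized the data by the sample mean and covariance matrix and assumed fourth moments. Bianco \textsl{et al.} (2017) allowed robust estimators, and their main theorem gives the Gaussian limit of the resulting process under a logarithmic tail condition. The difficult point is asymptotic equicontinuity. They construct $L^2$ brackets for a class of sine functions and conclude by the bracketing central limit theorem (see Ossiander, 1987), whose proof combines chaining with truncation at every level. They also use a Glivenko--Cantelli lemma and a limit theorem of Ghosh and Ruymgaart (1992). One could instead verify the criterion of Marcus (1981) and Cs\"org\H{o} (1981) for weak convergence of the empirical characteristic process, but that criterion also rests on metric entropy methods. On both routes, most of the work is done inside the quoted theorem.

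Our aim is a proof which is short even though it quotes no such theorem. If the frequencies of a trigonometric sum have norm at most $R$, averaging over a ball of radius $1/R$ multiplies each coefficient by a number between $1/2$ and $1$. Hence the sum is exactly the local average of another sum, whose coefficients are at most twice as large. Jensen's inequality then bounds its supremum in terms of exponential moments at single points. We group the observations according to the dyadic quantiles of their norm and add the resulting bounds. This produces the very integral that appears in the tail condition. The one inequality so obtained gives tightness, removes the estimated scatter, supplies the uniform law of large numbers and covers local alternatives.

Section 2 recalls the test statistic. Section 3 contains the limit theorems and the inequality behind them, together with a discussion of related work. The theorems are deduced from the inequality in Appendix A, and the inequality is proved in Appendix B.

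\section{The test statistic}

Let $\bmu\in\real^p$ and let $\bSi$ be symmetric and positive definite. The notation $\bX\sim\itE_p(\bmu,\bSi,\psi)$ means that $\bxi=\bSi^{-1/2}(\bX-\bmu)$ has characteristic function $\bb\mapsto\psi(\|\bb\|^2)$. In that case, $\bxi$ and $-\bxi$ have the same law, so that
\[
\esp\sin(\bb\trasp\bxi)=0\,,\qquad \esp\cos(\bb\trasp\bxi)=\psi(\|\bb\|^2)\,,\qquad \bb\in\real^p .
\]
The test looks for departures from the first identity. Let $\bm_n$ and $\bV_n$ be location and scatter estimators computed from $\bX_1,\dots,\bX_n$, with $\bV_n$ symmetric and positive definite. Let $\itI$ be a bounded interval and $\itS_p$ the unit sphere of $\real^p$, and put
\[
\itW_n(t,\ba)=\frac1{\sqrt n}\sum_{i=1}^n\sin\left[t\ba\trasp\bV_n^{-1/2}(\bX_i-\bm_n)\right],\qquad (t,\ba)\in\itI\times\itS_p\,.
\]
Elliptical symmetry is rejected for large values of
\[
T_n=\int_{\itS_p}\int_{\itI}\itW_n^2(t,\ba)\,w(t)\,dt\,dv(\ba)\,,
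\]
where $w$ is an integrable weight function supported in $\itI$ and $v$ is the uniform distribution on $\itS_p$.

\section{Asymptotic behaviour}

Convergence in distribution of processes always refers to the supremum norm. For $0<u<1$, let $H_u$ be the smallest $H\ge1$ with $\prob(\|\bxi\|>H)\le u^2$. The tail condition of Bianco \textsl{et al.} (2017) is
\begin{equation}
\int_0^1\sqrt{\log H_u}\,du<\infty\,.
\label{tail}
\end{equation}
By Markov's inequality, it holds as soon as $\|\bxi\|$ has a moment of some positive order.

\subsection{The limit under the null hypothesis}

The first result is Theorem 3.1 of Bianco \textsl{et al.} (2017). Their additional assumption $\prob(\bX=\bmu)=0$ is not needed.

\noi\textbf{Theorem 3.1.} \textsl{Let $\bX_1,\bX_2,\dots$ be independent copies of $\bX\sim\itE_p(\bmu,\bSi,\psi)$ and let (\ref{tail}) hold. Suppose that $\bV_n\convprob\bSi$ and that
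\begin{equation}
\sqrt n(\bm_n-\bmu)=\frac1{\sqrt n}\sum_{i=1}^n(\bX_i-\bmu)\,\alpha_{\bm}\big(\|\bSi^{-1/2}(\bX_i-\bmu)\|\big)+\op
\label{bahadur}
\end{equation}
for a real function $\alpha_{\bm}$ with $\esp\{\|\bxi\|^2\alpha_{\bm}^2(\|\bxi\|)\}<\infty$. Then $\itW_n\convdist\itW$, where $\itW$ is a centered Gaussian process on $\itI\times\itS_p$ with continuous paths and covariance $\esp\{k(t,\ba,\bX)\,k(s,\bb,\bX)\}$, and
\[
k(t,\ba,\bx)=\sin(t\ba\trasp\bz)-\psi(t^2)\,t\,\ba\trasp\bz\;\alpha_{\bm}(\|\bz\|)\,,\qquad \bz=\bSi^{-1/2}(\bx-\bmu)\,.
\]}

Since $T_n$ is a continuous function of $\itW_n$, its null distribution follows at once.

\noi\textbf{Corollary 3.1.} \textsl{In the setting of Theorem 3.1, $T_n\convdist\int_{\itS_p}\int_{\itI}\itW^2(t,\ba)\,w(t)\,dt\,dv(\ba)$.}

\medskip
To state the inequality on which the proof rests, let $\itB_r=\{\bb\in\real^p:\|\bb\|\le r\}$ and consider the seminorms
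\[
\|f\|_r=\sup_{\bb\in\itB_r}|f(\bb)|\,,\qquad
\omega_r(f,h)=\sup\big\{|f(\bb)-f(\bb')|:\ \bb,\bb'\in\itB_r,\ \|\bb-\bb'\|\le h\big\}\,.
\]

\noi\textbf{Proposition 3.1.} \textsl{Let $H:(0,1)\to[1,\infty)$ be any non-increasing function satisfying (\ref{tail}). Let $\bxi_1,\dots,\bxi_n$ be i.i.d.\ random vectors in $\real^p$ with $\prob(\|\bxi_1\|>H_u)\le u^2$ for all $u$. For a fixed $\theta\in\real$, define
\[
\nu_n(\bb)=\frac1{\sqrt n}\sum_{i=1}^n\big\{\sin(\bb\trasp\bxi_i+\theta)-\esp\sin(\bb\trasp\bxi_i+\theta)\big\}\,.
\]
Then, for all $r,h>0$,
\begin{equation}
\esp\,\omega_r(\nu_n,h)\le\rho(h)=K\int_0^1\min(1,hH_u)\,\sqrt{1+\log H_u}\;du\,,
\label{modulus}
\end{equation}
where $K$ depends only on $p$ and $r$.}

\medskip
The function $\rho$ does not depend on $n$, and $\rho(h)\to0$ as $h\to0$ by dominated convergence. Since $\nu_n(\mathbf 0)=0$, we also have $\esp\|\nu_n\|_r\le\rho(r)<\infty$.

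\noi\textbf{Remark 3.1.} Two ideas in the proof of Proposition 3.1 come from the theory of random Fourier series. The first is to bound the exponential of a supremum by an integral, as in Salem and Zygmund (1954). The second is to add such bounds over blocks of frequencies; see Kahane (1985, Chapters 6 and 7). In the periodic case, the passage from the supremum to the integral is made with Bernstein's inequality for the derivative. Cohen and Cuny (2006, Corollary 3.3) treat arbitrary real frequencies, but their bound has the number of summands inside the logarithm, which here would cost a factor $\sqrt{\log n}$. Bounds for the supremum of the empirical characteristic process without that factor are given by Neumann and Rei\ss{} (2009, Theorem 4.1) under a moment of positive order, and by Sriperumbudur and Szab\'o (2015, Theorem 1) under second moments, the latter through Dudley's entropy bound.

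Thus, the order of the bound in Lemma B.1 below is known, and symmetrization and the representation of band-limited functions as convolutions are standard. What we add is the proof of that lemma by an exact average with a positive kernel, and the resulting entropy-free route to Theorems 3.1 and 3.2.

\subsection{The limit under local alternatives}

The bound (\ref{modulus}) depends on the law of the observations only through $H$, so this law may change with $n$. Let $(\bZ_i,\bY_i)$ be independent copies of a pair $(\bZ,\bY)$ whose components may be dependent. With $\sin^{(s)}$ the $s$th derivative of the sine, write
\[
B_s(t,\ba)=\esp\left\{\big(t\ba\trasp\bSi^{-1/2}\bY\big)^s\,\sin^{(s)}\big(t\ba\trasp\bSi^{-1/2}(\bZ-\bmu)\big)\right\}.
\]

\noi\textbf{Theorem 3.2.} \textsl{Let $\ell\ge1$ be an integer, and compute $\bm_n$, $\bV_n$ and $\itW_n$ from the observations $\bX_i=\bZ_i+n^{-1/(2\ell)}\bY_i$, $1\le i\le n$. Suppose that
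\begin{enumerate}
\item[a)] $\bZ\sim\itE_p(\bmu,\bSi,\psi)$, and $\bxi=\bSi^{-1/2}(\bZ-\bmu)$ satisfies (\ref{tail});
\item[b)] $\bV_n\convprob\bSi$, and (\ref{bahadur}) holds with $\bZ_i$ in place of $\bX_i$ on the right hand side, where $\esp\{\|\bxi\|^2\alpha_{\bm}^2(\|\bxi\|)\}<\infty$;
\item[c)] $\esp\|\bY\|^{\ell}<\infty$ and, for some $r>\sup_{t\in\itI}|t|$, the functions $B_s$ with $1\le s<\ell$ vanish on $[-r,r]\times\itS_p$.
\end{enumerate}
Then $\itW_n\convdist\itW+B_\ell/\ell!$, where $\itW$ is the process that Theorem 3.1 associates with $\bZ$. Consequently,
\[
T_n\convdist\int_{\itS_p}\int_{\itI}\Big(\itW(t,\ba)+\frac1{\ell!}B_\ell(t,\ba)\Big)^2w(t)\,dt\,dv(\ba)\,.
\]}

\noi\textbf{Remark 3.2.} This contains Theorem 3.2 of Bianco \textsl{et al.} (2017), in which $\itI$ is symmetric and $\ell$ is the first index such that $B_\ell$ does not vanish identically on a neighbourhood of $\itI$. That result asks for $\esp\|\bY\|^{2\ell}<\infty$. When $\bY$ and $\bZ$ are dependent, it also asks for $\int_0^1\sqrt{\log H_{u^q}}\,du<\infty$ with $q=\ell/(\ell-s)$, $1\le s<\ell$. For $\ell\ge2$ this is strictly stronger than (\ref{tail}), as $H_u=e^{1/u}$ shows. We avoid both requirements by applying Taylor's formula only to the mean of the process.

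\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proofs of Theorems 3.1 and 3.2}

We use the basic criterion for weak convergence of random continuous functions, a consequence of the Arzel\`a--Ascoli and Prokhorov theorems (van der Vaart and Wellner, 1996, Section 1.5). Let $L_n$ be random continuous functions on a compact metric space, with convergent finite-dimensional distributions. Suppose that they are asymptotically equicontinuous, that is, for each $\delta>0$,
\[
\lim_{h\to0}\limsup_{n\to\infty}\prob\Big(\sup_{d(x,y)\le h}|L_n(x)-L_n(y)|>\delta\Big)=0\,.
\]
Then $L_n$ converges in distribution to a process with continuous paths. Replacing $\itI$ by its closure, we may take $\itI\times\itS_p$ to be compact.

\noi\textsc{Proof of Theorem 3.1.} Fix $r>\sup_{t\in\itI}|t|$, let $\bxi_i=\bSi^{-1/2}(\bX_i-\bmu)$ and define
\[
G_n(\bb)=\frac1{\sqrt n}\sum_{i=1}^n\sin(\bb\trasp\bxi_i)\,,\quad
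C_n(\bb)=\frac1n\sum_{i=1}^n\cos(\bb\trasp\bxi_i)\,,\quad
\bD_n=\frac1{\sqrt n}\sum_{i=1}^n\bxi_i\,\alpha_{\bm}(\|\bxi_i\|)\,.
\]
By symmetry, $G_n$ and $\bD_n$ are centered. In particular, $\bD_n=\Op$. Proposition 3.1, with $\theta=0$ and $\theta=\pi/2$, gives
\begin{equation}
\|G_n\|_r=\Op\,,\qquad \lim_{h\to0}\limsup_{n\to\infty}\esp\,\omega_r(G_n,h)=0\,,\qquad \big\|C_n-\psi(\|\cdot\|^2)\big\|_r\convprob0\,.
\label{three}
\end{equation}
Put $\bd_n=\bSi^{-1/2}(\bm_n-\bmu)$ and $\bb_n=t\,\bSi^{1/2}\bV_n^{-1/2}\ba$. The $i$th sine in $\itW_n(t,\ba)$ has argument $\bb_n\trasp(\bxi_i-\bd_n)$, so
\begin{equation}
\itW_n(t,\ba)=\cos(\bb_n\trasp\bd_n)\,G_n(\bb_n)-\sqrt n\,\sin(\bb_n\trasp\bd_n)\,C_n(\bb_n)\,.
\label{identity}
\end{equation}
In what follows, the remainders are uniform in $(t,\ba)$. The assumptions on the estimators give $\bb_n=t\ba+\op$ and $\sqrt n\,\bd_n=\bD_n+\op$. As $|\cos x-1|$ and $|\sin x-x|$ are at most $x^2$,
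\[
\cos(\bb_n\trasp\bd_n)=1+\op\,,\qquad \sqrt n\,\sin(\bb_n\trasp\bd_n)=t\ba\trasp\bD_n+\op\,.
\]
For each $h>0$, with probability tending to one, $\bb_n\in\itB_r$ and $\|\bb_n-t\ba\|\le h$ for all $(t,\ba)$. Hence, by (\ref{three}) and the uniform continuity of characteristic functions,
\[
G_n(\bb_n)=G_n(t\ba)+\op\,,\qquad C_n(\bb_n)=\psi(t^2)+\op\,.
\]
All four factors in (\ref{identity}) are uniformly $\Op$, and therefore
\begin{equation}
\itW_n(t,\ba)=L_n(t,\ba)+\op\,,\qquad L_n(t,\ba)=G_n(t\ba)-\psi(t^2)\,t\ba\trasp\bD_n\,.
\label{expansion}
\end{equation}
Now $L_n(t,\ba)=n^{-1/2}\sum_{i}k(t,\ba,\bX_i)$, so the multivariate central limit theorem gives the stated finite-dimensional limits. The first term of $L_n$ is asymptotically equicontinuous by (\ref{three}). So is the second, being the inner product of a fixed continuous function with $\bD_n=\Op$. Thus $L_n\convdist\itW$, where $\itW$ has continuous paths, and (\ref{expansion}) completes the proof. \hfill$\square$

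\noi\textsc{Proof of Theorem 3.2.} Take $r$ from c), and let $\bxi_i=\bSi^{-1/2}(\bZ_i-\bmu)$, $\bet_i=\bSi^{-1/2}\bY_i$ and $\tau_n=n^{-1/(2\ell)}$. Define $G_n$, $C_n$, $\bD_n$ and $L_n$ from the $\bxi_i$ as above. Let $\widetilde G_n$ and $\widetilde C_n$ be the analogues of $G_n$ and $C_n$ for the standardized observations $\bxi_i+\tau_n\bet_i$.

We first consider the means. Put $\beta_s(\bb)=\esp\{(\bb\trasp\bet_1)^s\sin^{(s)}(\bb\trasp\bxi_1)\}$, so that $\beta_s(t\ba)=B_s(t,\ba)$. By symmetry and c), $\beta_0,\dots,\beta_{\ell-1}$ vanish on $\itB_r$, while $\beta_\ell$ is continuous. Taylor's formula gives
\[
\Big|\sin(x+y)-\sum_{s=0}^{\ell}\frac{y^s}{s!}\sin^{(s)}(x)\Big|\le|y|^\ell\min(2,|y|)\,.
\]
Since $\sqrt n\,\tau_n^\ell=1$, dominated convergence yields
\begin{equation}
\begin{aligned}
\big\|\esp\widetilde G_n-\beta_\ell/\ell!\big\|_r&\le r^\ell\,\esp\big\{\|\bet_1\|^\ell\min(2,r\tau_n\|\bet_1\|)\big\}\to0\,,\\
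\big\|\esp\widetilde C_n-\psi(\|\cdot\|^2)\big\|_r&\le r\tau_n\,\esp\|\bet_1\|\to0\,.
\end{aligned}
\label{means}
\end{equation}
Next, let $c=1+2\,\esp\|\bet_1\|$ and $\widetilde H_u=H_{u/2}+c/u^2$. By Markov's inequality, for every $n$,
\[
\prob\big(\|\bxi_1+\tau_n\bet_1\|>\widetilde H_u\big)\le u^2/4+u^2/2\le u^2 .
\]
Moreover, $\widetilde H$ satisfies (\ref{tail}), because $\log\widetilde H_u\le\log H_{u/2}+\log(1+c/u^2)$. Proposition 3.1 and (\ref{means}) then show that $\widetilde G_n$ and $\widetilde C_n$ satisfy (\ref{three}). The derivation of (\ref{expansion}) used only (\ref{three}) and the assumptions on the estimators. Hence, uniformly in $(t,\ba)$,
\[
\itW_n(t,\ba)=\widetilde L_n(t,\ba)+\op\,,\qquad \widetilde L_n(t,\ba)=\widetilde G_n(t\ba)-\psi(t^2)\,t\ba\trasp\bD_n\,,
\]
and $\widetilde L_n$ is asymptotically equicontinuous. At a fixed $(t,\ba)$, the difference $\widetilde L_n-L_n$ equals $\widetilde G_n(t\ba)-G_n(t\ba)$. Its mean tends to $B_\ell(t,\ba)/\ell!$ by (\ref{means}), and its variance is at most $\esp\{\min(2,r\tau_n\|\bet_1\|)^2\}\to0$. So the finite-dimensional distributions of $\widetilde L_n$ converge to those of $\itW+B_\ell/\ell!$, and the result follows. \hfill$\square$

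\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Proof of the equicontinuity bound}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs, uniform on $\{-1,1\}$ and independent of all other variables. Fix $r>0$ and write $\Lambda(R)=\sqrt{8\log\{2(1+rR)^p\}}$.

\noi\textbf{Lemma B.1.} \textsl{Let $R>0$ and $f(\bb)=\sum_i\varepsilon_i\,c_i\sin(\bb\trasp\bz_i+\theta)$, where $c_i,\theta\in\real$ and $\bz_i\in\itB_R$ are fixed. If $\sum_ic_i^2\le\sigma^2$ with $\sigma\ge0$, then $\esp\|f\|_r\le\sigma\Lambda(R)$.}

\noi\textsc{Proof.} We may assume $\sigma>0$. Let $\bU$ be uniform on $\itB_{1/R}$ and put $\kappa_i=\esp\cos(\bU\trasp\bz_i)$. Since $|\bU\trasp\bz_i|\le1$, we have $\kappa_i\ge\cos1>1/2$. By the symmetry of $\bU$,
\[
\esp\sin\big((\bb+\bU)\trasp\bz_i+\theta\big)=\kappa_i\sin(\bb\trasp\bz_i+\theta)\,.
\]
Thus $f(\bb)$ is the average of $g(\bx)=\sum_i\varepsilon_i\,(c_i/\kappa_i)\sin(\bx\trasp\bz_i+\theta)$ over the ball $\bb+\itB_{1/R}$. For $\bb\in\itB_r$, all these balls lie in $\itB_{r+1/R}$. So, for $\lambda>0$, Jensen's inequality gives
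\[
e^{\lambda\|f\|_r}\le\frac1{\mathrm{vol}(\itB_{1/R})}\int_{\itB_{r+1/R}}e^{\lambda|g(\bx)|}\,d\bx\,.
\]
At each point $\bx$, independence and $\cosh y\le e^{y^2/2}$ give $\esp e^{\lambda|g(\bx)|}\le2\prod_i\cosh(2\lambda c_i)\le2e^{2\lambda^2\sigma^2}$. The ratio of the volumes of the two balls is $(1+rR)^p$. Hence
\[
\esp\|f\|_r\le\frac1\lambda\log\esp e^{\lambda\|f\|_r}\le\frac{\Lambda(R)^2}{8\lambda}+2\lambda\sigma^2,
\]
and we take $\lambda=\Lambda(R)/(4\sigma)$. \hfill$\square$

\noi\textsc{Proof of Proposition 3.1.} Write $f_i(\bb)=n^{-1/2}\sin(\bb\trasp\bxi_i+\theta)$ and $F=\sum_i\varepsilon_if_i$, and let $(f_i')$ be an independent copy of $(f_i)$. By Jensen's inequality and the symmetry of $f_i-f_i'$,
\begin{equation}
\esp\,\omega_r(\nu_n,h)\le\esp\,\omega_r\Big(\sum_i(f_i-f_i'),h\Big)=\esp\,\omega_r\Big(\sum_i\varepsilon_i(f_i-f_i'),h\Big)\le2\,\esp\,\omega_r(F,h)\,.
\label{symm}
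\end{equation}
For $k\ge1$, let $R_k=H_{2^{-k}}$, and let $J_k$ be the set of those $i$ for which $k$ is the first index with $\|\bxi_i\|\le R_k$. Since $\prob(\|\bxi_i\|>R_k)\le4^{-k}$, the sets $J_k$ almost surely partition $\{1,\dots,n\}$, and $\prob(i\in J_k)\le4^{1-k}$. Thus $\sigma_k=(\#J_k/n)^{1/2}$ satisfies $\esp\sigma_k\le(\esp\sigma_k^2)^{1/2}\le2^{1-k}$.

Let $F_k=\sum_{i\in J_k}\varepsilon_if_i$. Given the sample, Lemma B.1 applies to $F_k$ with $R=R_k$ and $\sigma=\sigma_k$. It also applies to each partial derivative $\partial_jF_k$, with phase $\theta+\pi/2$ and $\sigma=R_k\sigma_k$. Therefore,
\[
\esp\|F_k\|_r\le2^{1-k}\Lambda(R_k)\,,\qquad \esp\|\partial_jF_k\|_r\le2^{1-k}R_k\,\Lambda(R_k)\,.
\]
As $\omega_r(F_k,h)$ is bounded both by $2\|F_k\|_r$ and by $h\sum_{j=1}^p\|\partial_jF_k\|_r$, we get
\[
\esp\,\omega_r(F_k,h)\le4p\,2^{-k}\varphi(2^{-k})\,,\qquad \varphi(u)=\min(1,hH_u)\,\Lambda(H_u)\,.
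\]
The function $\varphi$ is non-increasing, so $2^{-k}\varphi(2^{-k})\le2\int_{2^{-k-1}}^{2^{-k}}\varphi(u)\,du$. Summing over $k$ and using $F=\sum_kF_k$ and (\ref{symm}), we obtain
\[
\esp\,\omega_r(\nu_n,h)\le16p\int_0^1\min(1,hH_u)\,\Lambda(H_u)\,du\,.
\]
This gives (\ref{modulus}), because $\Lambda(R)^2\le\Lambda(1)^2+8p\log R$ for $R\ge1$. \hfill$\square$

\section*{References}
\footnotesize
\begin{description}

\item Bianco, A. M., Boente, G. and Rodrigues, I. M., 2017. Conditional tests for elliptical symmetry using robust estimators. \textsl{Comm. Statist. Theory Methods}, \textbf{46}, 1744--1765. Theorem numbers refer to arXiv:1502.05600.

\item Cohen, G. and Cuny, C., 2006. On random almost periodic trigonometric polynomials and applications to ergodic theory. \textsl{Ann. Probab.}, \textbf{34}, 39--79.

\item Cs\"org\H{o}, S., 1981. Multivariate empirical characteristic functions. \textsl{Z. Wahrsch. Verw. Gebiete}, \textbf{55}, 203--229.

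\item Ghosh, S. and Ruymgaart, F. H., 1992. Applications of empirical characteristic functions in some multivariate problems. \textsl{Canad. J. Statist.}, \textbf{20}, 429--440.

\item Kahane, J.-P., 1985. \textsl{Some Random Series of Functions}, 2nd ed. Cambridge University Press.

\item Marcus, M. B., 1981. Weak convergence of the empirical characteristic function. \textsl{Ann. Probab.}, \textbf{9}, 194--201.

\item Neumann, M. H. and Rei\ss, M., 2009. Nonparametric estimation for L\'evy processes from low-frequency observations. \textsl{Bernoulli}, \textbf{15}, 223--248.

\item Ossiander, M., 1987. A central limit theorem under metric entropy with $L_2$ bracketing. \textsl{Ann. Probab.}, \textbf{15}, 897--919.

\item Salem, R. and Zygmund, A., 1954. Some properties of trigonometric series whose terms have random signs. \textsl{Acta Math.}, \textbf{91}, 245--301.

\item Sriperumbudur, B. K. and Szab\'o, Z., 2015. Optimal rates for random Fourier features. \textsl{Advances in Neural Information Processing Systems}, \textbf{28}. arXiv:1506.02155.

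\item van der Vaart, A. and Wellner, J., 1996. \textsl{Weak Convergence and Empirical Processes. With Applications to Statistics}. Springer, New York.

\item Zhu, L.-X. and Neuhaus, G., 2003. Conditional tests for elliptical symmetry. \textsl{J. Multivariate Anal.}, \textbf{84}, 284--298.

\end{description}

\end{document}
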